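# REGRESSION VERSUS INTERPOLATION IN DERIVATIVE FREE OPTIMIZATION: A THRESHOLD FOR THE WORST-CASE ERROR OF NOISY QUADRATIC MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Polynomial models can be built by interpolation, or by regression on more points. We compare their worst-case accuracy when the points are chosen deterministically and as well as possible, the function values carry bounded errors, and the dimension $n$ is large.

For functions with Lipschitz Hessian, we find a threshold at twice the number of interpolation points. For fixed $\gamma>0$, every set of at most $(1-\gamma)n^2$ points leaves a Hessian error, in the spectral norm, of order at least $n^{5/6}$ up to logarithmic factors. A suitable interpolation set attains this order. A regression model on $n^2+n+1$ points has error $\mathcal O(n^{3/4})$, and polynomially many further points gain at most logarithmic factors.

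A gap occurs in every fixed degree $d\ge2$, for the estimation of a Lipschitz $d$-th derivative. Sets with at most $2-\gamma$ times the number of interpolation points lose a factor of at least $n^{1/12}$, up to logarithms, against suitable sets of $\mathcal O(n^d)$ points. The exponent in our lower bound is sharp for $d=2$ and $d=3$.

**Keywords:** Multivariate polynomial interpolation, polynomial regression, error estimates, poisedness, lower bounds, derivative free optimization.

**AMS Subject Classification:** 65D05, 65D25, 41A63, 90C56.

## 1. Introduction

Model-based methods for derivative free optimization replace the Taylor polynomial of the objective by a polynomial fitted to sampled values. Their convergence theory rests on Taylor-like bounds for the errors in the model and its derivatives [7]. When function values are inexact, these errors cannot be made arbitrarily small by shrinking the sample set. Their smallest possible size then limits how small a trust region can usefully be.

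Conn, Scheinberg and Vicente [6] extended the Taylor-like bounds from interpolation to least squares regression, in terms of the poisedness constant $\Lambda$. In Section 4 of their paper they asked whether regression on all available points is consistently better than interpolation on the best subset. Their bounds favored neither, because additional points decrease $\Lambda$ but increase another factor. Their experiments tended to favor regression. Settling the comparison requires a lower bound for every interpolation set, including the badly poised ones.

The main result of this paper, Theorem 4.1(i), is such a bound. Suppose that the $d$-th derivative of $f$ is $L$-Lipschitz in the operator norm, and that function values are known to within $\epsilon$. We measure the worst-case error in the $d$-th derivative at a given point, in the operator norm and in units of $L^{d/(d+1)}\epsilon^{1/(d+1)}$. Let $q_1=\binom{n+d}{d}$ be the number of interpolation points, and fix $d$ and $\gamma\in(0,1)$. The table gives the exponent of $n$ in the smallest achievable error, ignoring logarithmic factors. The numbers $\alpha_d$ and $\beta_d$ are defined in (2).

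| degree | interpolation sets with bounded $\Lambda$, containing the given point | between $q_1$ and $(2-\gamma)q_1$ points | polynomially many points |
|---|---|---|---|
| $2$ | $\ge 1$ | $5/6$ | $3/4$ |
| $3$ | $\ge 3/2$ | $1$ | $11/12$ |
| $d\ge2$ | $\ge d/2$ | $\ge\beta_d\ge\alpha_d+1/12$ | $\alpha_d$ |

For $d=2$, the exponent $3/4$ is reached with slightly fewer than $2q_1$ points. Ordinary least squares reaches it on a set of about $8q_1$ points. In this worst-case sense, regression on a suitable set is better than interpolation on any set. The table also shows that the best interpolation sets are not well poised.

A simple stencil explains the factor two. One can estimate a mixed second derivative by comparing a short difference quotient at two distant points. If the quotient is one-sided, the change in curvature between these points contaminates the estimate. Centering removes this effect and doubles the number of points.

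We show that no arrangement of the points avoids this cost, by constructing a function that has a large Hessian and nearly vanishes on the sample set. We start from a localized quadratic. Its values at about $q_1$ points are cancelled by products of two Lagrange-like functions. (On an interpolation set, a Lagrange polynomial and its square take the same values.) Each remaining point imposes one linear condition on the Hessian, and below the threshold these conditions leave a large space of Hessians free.

The closest earlier work is the following.

- Upper bounds for regression models appear in [6, 7] and, with weights and computational error, in [2]. Their dependence on $n$ for linear interpolation is studied in [5]. For forward-difference Hessians, [3, Proposition 2.7] gives the error $\mathcal O(n)$ in our units. See [1] for a recent survey.
- Hare, Jarry-Bolduc and Planiden [9] approximate Hessians by differences of simplex gradients, using two sets of directions. The quadratic formulas in Section 3 are of this type, with step lengths that depend on $n$.
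- Krieg, Pozharska, Ullrich and Ullrich [11] show that any $q$-dimensional space of bounded functions has a sampling projection of norm $\mathcal O(\sqrt q)$ using $2q$ points. That result concerns stability in the uniform norm, and it does not bound the accuracy of interpolation from below.
- Hiding a perturbation along a random direction is a standard device in lower bounds for noisy optimization; see, for instance, [13].

Our lower bounds concern guarantees that hold for all functions and all bounded errors on a given set. They do not cover guarantees that hold only with high probability over the sample points or the noise. They are asymptotic in $n$, and we do not optimize the logarithms.

Section 2 defines the accuracy of a sample set and treats well-poised sets. Section 3 contains the upper bounds. Section 4 proves the main theorem and draws its consequences.

**1.1. Basic facts and notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and for the operator norm of a matrix or multilinear form. The Frobenius norm and inner product of tensors are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. The closed ball of radius $\Delta$ about the origin is $B(\Delta)$, and $e_1,\dots,e_n$ are the coordinate vectors.

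The positive constants $c$ and $C$, and those in $\mathcal O(\cdot)$, depend only on $d$ and, where present, on the parameters $\gamma$ and $a$. We write $A\lesssim B$ for $A\le C(\log n)^C B$. Throughout, $n$ is large in terms of these parameters.

We use three published facts.

**(F1)** Let $u_1,\dots,u_N\in\mathbb R^k$ satisfy $\sum_i u_iu_i^\top=I$, and let $0<t<1$. Some set of at least $\lfloor t^2k\rfloor$ of these vectors has a Gram matrix whose eigenvalues are all at least $(1-t)^2k/N$. This is the restricted invertibility theorem in the form of [15].

**(F2)** If $X$ is a polynomial of degree at most $d$ in independent uniform signs, then $\|X\|_{L^p}\le(p-1)^{d/2}\|X\|_{L^2}$ for $p\ge2$ [14, Chapter 9].

**(F3)** If a polynomial of degree at most $d$ is bounded by $\Lambda$ on $B(\Delta)$, then its gradient is bounded there by $d^2\Lambda/\Delta$ [10].

The factor two enters through the following lemma. It says that, on fewer than $2q$ vectors in $\mathbb R^q$, many linear forms can be imitated by small quadratic forms. The matrix $W$ in its proof is a regularized version of Forster's transformation [8].

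**Lemma 1.1.** *Let $0<\gamma<1$, $q\ge4/\gamma$ and $\sigma>0$. Let $\phi_1,\dots,\phi_N\in\mathbb R^q$, with $N\le2(1-\gamma)q$. There is a subspace $\mathcal X$ of dimension at least $\gamma q/2$, with orthogonal projector $\Pi$, that has the following property. If $H\in\mathcal X$ and $|\langle H,\phi_i\rangle|\le\tau\|\Pi\phi_i\|$ for all $i$, then some $q\times q$ matrix $B$ satisfies*

$$
\|B\|\le 32\gamma^{-3/2}\,\frac{\tau}{\sigma},\qquad
|\langle H,\phi_i\rangle-\phi_i^\top B\phi_i|\le\tau\sigma\quad(i=1,\dots,N).
$$

**Proof:** Let $M$ have rows $\phi_i^\top$, and let $k$ be the number of its singular values that exceed $\sigma$.

If $k\le(1-\gamma/2)q$, let $\mathcal X$ be the orthogonal complement of the corresponding $k$ right singular vectors. Then $\|\Pi\phi_i\|\le\|M\Pi\|\le\sigma$, and we take $B=0$.

Suppose now that $k>(1-\gamma/2)q$, so that $k/N\ge1/4$. Let $U\Sigma V^\top$ be the part of the singular value decomposition of $M$ belonging to these $k$ values. Apply (F1) to the rows of $U$, with $t=1-\gamma/4$. We obtain an index set $J$, with

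$$
(1-\gamma)q-1\le|J|\le q,
$$

such that the row submatrix $U_J$ has a right inverse $U_J^+$ of norm at most $8/\gamma$. The columns $a_j$ of $A=V\Sigma^{-1}U_J^+$ then satisfy

$$
\langle\phi_i,a_j\rangle=\delta_{ij}\quad(i,j\in J),\qquad \|A\|\le\frac{8}{\gamma\sigma}.
$$

Put $\theta=\gamma/8$, and minimize

$$
\operatorname{tr}W-\log\det W+\theta\sum_{i\in J}\log(\sigma^2+\phi_i^\top W\phi_i)
$$

over positive definite matrices $W$. A minimizer exists, because the sum is bounded below and the first two terms together tend to infinity at the boundary of the cone and at infinity. With $\mu_i^2=\sigma^2+\phi_i^\top W\phi_i$, the stationarity condition is

$$
I-W=\theta\sum_{i\in J}\mu_i^{-2}\,W^{1/2}\phi_i\phi_i^\top W^{1/2}.
$$

Hence $W\preceq I$ and $\operatorname{tr}(I-W)\le\theta q$, so at most $\gamma q/4$ eigenvalues of $W$ are below $1/2$. Moreover, the matrix $Z$ with columns $W\phi_i/\mu_i$, $i\in J$, satisfies

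$$
ZZ^\top=\theta^{-1}W^{1/2}(I-W)W^{1/2}\preceq\theta^{-1}I.
$$

Define a matrix depending linearly on $H$ by

$$
B(H)=Z\operatorname{diag}\big(\langle H,\phi_i\rangle/\mu_i\big)_{i\in J}\,A^\top .
$$

For $i\in J$, we have

$$
\langle H,\phi_i\rangle-\phi_i^\top B(H)\phi_i=\langle H,\phi_i\rangle\,\sigma^2/\mu_i^2. \tag{1}
$$

Let $\mathcal X$ consist of those $H$ in the span of the eigenvectors of $W$ with eigenvalues at least $1/2$ for which $\langle H,\phi_i\rangle=\phi_i^\top B(H)\phi_i$ for every $i\notin J$. These conditions are linear, so

$$
\dim\mathcal X\ge q-\frac{\gamma q}{4}-(N-|J|)\ge\frac{3\gamma q}{4}-1\ge\frac{\gamma q}{2}.
$$

Finally, $\Pi\preceq2W$. The assumption on $H$ therefore gives $|\langle H,\phi_i\rangle|\le\sqrt2\,\tau(\phi_i^\top W\phi_i)^{1/2}$. It follows that (1) is at most $\tau\sigma$ in absolute value, and that $\|B(H)\|\le\sqrt2\,\tau\|Z\|\|A\|\le32\gamma^{-3/2}\tau/\sigma$. ∎

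## 2. The accuracy of a sample set and poisedness

Let $d\ge1$, and let $f:\mathbb R^n\to\mathbb R$ have an $L$-Lipschitz derivative $D^df$. On a finite set $Y$ we observe values $\tilde f(y)$ with $|\tilde f(y)-f(y)|\le\epsilon$.

Put $\delta=(\epsilon/L)^{1/(d+1)}$. Replacing $f(x)$ by $f(\delta x)/\epsilon$ reduces the problem to $L=\epsilon=1$, which we assume unless stated otherwise. To return to the original units, multiply sample points by $\delta$ and errors in $D^df$ by $L\delta$.

**Definition 2.1.** *The error of the sample set $Y$ is*

$$
\mathcal E_d(Y)=\inf_T\ \sup_{f,\tilde f}\ \|T(\tilde f|_Y)-D^df(0)\|,
$$

*where $T$ ranges over all maps, linear or not. We write $\mathcal E_d(N)$ for the infimum of $\mathcal E_d(Y)$ over all sets of at most $N$ points.*

Our lower bounds use the usual argument of optimal recovery.

**Lemma 2.1.** *If $f$ is smooth, $\|D^{d+1}f\|\le1$ on $\mathbb R^n$, and $|f|\le1$ on $Y$, then $\mathcal E_d(Y)\ge\|D^df(0)\|$.*

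**Proof:** Zero data are consistent with both $f$ and $-f$. ∎

Bounds proved in this way for all sets of $N$ points also apply to deterministic adaptive procedures with $N$ evaluations. One takes for $Y$ the points visited when every answer is zero.

The error is infinite unless $Y$ is poised. Indeed, if a nonzero polynomial of degree at most $d$ vanishes on $Y$, then so does one of degree exactly $d$, and Lemma 2.1 applies to all its scalar multiples. In particular, $\mathcal E_d(N)=\infty$ for $N<q_1$.

Let $\eta_j=1+\frac12+\dots+\frac1j$, with $\eta_0=0$, and define

$$
\alpha_d=\frac{\eta_d}{2},\qquad
\beta_d=\frac{\lfloor d/2\rfloor}{d+1}+\frac{\eta_{\lceil d/2\rceil}}{2}. \tag{2}
$$

For $d\ge2$ and $b=\lfloor d/2\rfloor$,

$$
\beta_d-\alpha_d=\sum_{i=1}^b\frac{d+1-2i}{2(d+1)(d+1-i)}\ge\frac{b(d-b)}{2d(d+1)}\ge\frac1{12}. \tag{3}
$$

Given a target error $h>0$, we will use the increasing lengths

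$$
R_j=h\,n^{-\eta_{d+1-j}/2},\qquad j=1,\dots,d+1.
$$

Thus $R_{d+1}=h$ and $R_d=hn^{-1/2}$. For $1\le l\le d$,

$$
R_{l+1}^{d+1-l}=\sqrt n\,R_l^{d+1-l},\qquad
R_l^{d+1-l}=h\,n^{-(d+1-l)/2}\prod_{j=l+1}^dR_j. \tag{4}
$$

The first identity is immediate, and the second follows from it by downward induction.

**2.1. Well-poised interpolation sets.** A set that is $\Lambda$-poised in the sense of [6] has Lagrange polynomials bounded by $\Lambda$. This property alone limits its accuracy.

**Theorem 2.1.** *Let $Y\subset B(\Delta)$ be a poised set of $q_1$ points containing $0$, with Lagrange polynomials bounded by $\Lambda$ in absolute value on $B(\Delta)$. Then, whatever the value of $\Delta$,*

$$
\mathcal E_d(Y)\ge c\left(\frac{n}{\Lambda^2\log n}\right)^{d/2}.
$$

**Proof:** By (F3), the points are at mutual distance at least $2\rho$, where $\rho=\Delta/(2d^2\Lambda)$. By Hoeffding's inequality, some sign vector $g$ satisfies $|g^\top y|\le C\Delta\sqrt{\log n}$ on $Y$. Put

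$$
p(x)=\big(g^\top x/(C\Delta\sqrt{\log n})\big)^d .
$$

Lemma 2.1 applies to $p$. Next, for each $y\ne0$, subtract from $p$ a smooth radial bump of height $p(y)$ and radius $\rho$ centered at $y$. The result vanishes on $Y$, equals $p$ near $0$, and has $(d+1)$-th derivative $\mathcal O(\rho^{-d-1})$. Hence

$$
\mathcal E_d(Y)\ge c\max\{1,\rho^{d+1}\}\|D^dp\|\ge c\rho^d\|D^dp\|.
$$

Since $\|D^dp\|=d!\,\big(\sqrt n/(C\Delta\sqrt{\log n})\big)^d$, the claim follows. ∎

## 3. Error bounds for interpolation and regression

Sets that use more than one length scale do better. For $d=2$, write the model as $m(x)=m_0+g^\top x+\frac12x^\top Hx$. Taylor's theorem gives

$$
\left\|\frac{\nabla f(\pm Re_i)-\nabla f(0)}{\pm R}-\nabla^2f(0)e_i\right\|\le\frac R2. \tag{5}
$$

Suppose that, for $i<j$, the error in $H_{ij}$ is the $j$-th component of the vector in (5) plus a term bounded by $\xi$. Estimating the Frobenius norm shows that the off-diagonal part of the error has norm

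$$
\mathcal O(\sqrt n\,R+n\xi). \tag{6}
$$

**Theorem 3.1.** *For $d=2$, there is a poised set of $q_1$ points whose interpolation model has Hessian error $\mathcal O(n^{5/6})$ and gradient error $\mathcal O(n^{2/3})$ at $0$. For $d=3$, there is a poised set of $q_1$ points whose interpolation model has third derivative error $\mathcal O(n)$ at $0$.*

**Proof:** For $d=2$, put $r=n^{-1/6}$ and $R=n^{1/3}$, and take the points

$$
0,\qquad re_j,\quad Re_j,\qquad Re_i+re_j\quad(i<j).
$$

The three points on the $j$-th axis determine $g_j$ with error $\mathcal O(rR+1/r)=\mathcal O(n^{1/6})$. They determine $H_{jj}$ with error $\mathcal O(R+1/(rR))$. The remaining points determine

$$
H_{ij}=\frac{\tilde f(Re_i+re_j)-\tilde f(Re_i)-\tilde f(re_j)+\tilde f(0)}{rR}.
$$

The function $\psi(t)=f(Re_i+te_j)-f(te_j)$ satisfies $|\psi''|\le R$. Thus $H_{ij}$ differs from $\psi'(0)/R$ by at most $\xi=r/2+4/(rR)$, and (6) gives the error $\mathcal O(n^{5/6})$.

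For $d=3$, put $R=\sqrt n$ and take the points

$$
0;\qquad \pm e_i,\ Re_i;\qquad e_i+e_j,\ Re_i+e_j,\ e_i+Re_j\ \ (i<j);\qquad Re_i+e_j+e_k\ \ (i<j<k).
$$

There are $q_1$ of them. A cubic that vanishes on them vanishes on each coordinate axis, then on each coordinate plane, and then identically. So the set is poised.

Let $H$ be the third derivative of the interpolant. The entry $H_{iii}$ is a multiple of the divided difference on $\{-1,0,1,R\}$, and $H_{iij}$ is a multiple of the divided difference on $\{0,1,R\}\times\{0,1\}$. Apart from noise $\mathcal O(1)$, each is an average of the corresponding derivative of $f$ over points of $B(2R)$. Each therefore has error $\mathcal O(R)$. Since $\sum_{i,j}|u_iv_iw_j|\le\sqrt n$ for unit vectors $u,v,w$, these entries contribute $\mathcal O(R\sqrt n)=\mathcal O(n)$ to the operator norm.

For $i<j<k$, we have $H_{ijk}=(S_{jk}(Re_i)-S_{jk}(0))/R$, where

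$$
\begin{aligned}
S_{jk}(x)&=\tilde f(x+e_j+e_k)-\tilde f(x+e_j)-\tilde f(x+e_k)+\tilde f(x)\\
&=\partial_{jk}f(x)+\tfrac12\big(\partial_{jjk}f(x)+\partial_{jkk}f(x)\big)+\mathcal O(1).
\end{aligned}
$$

Fix $i$. The errors for distinct $j,k>i$ form the off-diagonal part of a principal submatrix of $E+\frac12(G+G^\top)+G'$. Here

$$
E=\frac{\nabla^2f(Re_i)-\nabla^2f(0)}R-D^3f(0)[e_i],\qquad
G_{jk}=\frac{\partial_{jjk}f(Re_i)-\partial_{jjk}f(0)}R,
$$

and $G'$ has entries $\mathcal O(1/R)$. We have $\|E\|\le R/2$, and each row of $G$ has norm at most one. The error matrix thus has norm $\mathcal O(R+\sqrt n+n/R)=\mathcal O(\sqrt n)$. Assembling these $n$ matrices into a tensor costs a factor $\mathcal O(\sqrt n)$. ∎

We now center the short differences.

**Theorem 3.2.** *Let $d=2$ and $R=n^{1/4}$.*

*(i) Let $m$ interpolate the data at $0,\pm e_1,\dots,\pm e_n$ and, subject to this, fit them by least squares at the points $Re_i\pm e_j$, $i<j$. This model uses $n^2+n+1$ points. At $0$, its gradient error is $\mathcal O(n^{1/2})$ and its Hessian error is $\mathcal O(n^{3/4})$.*

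*(ii) The ordinary least squares model on the $4n(n-1)+1$ points $0$ and $\pm Re_i\pm e_j$, $i\ne j$, has Hessian error $\mathcal O(n^{3/4})$ at $0$.*

**Proof:** The quotient $C_j(x)=\frac12(\tilde f(x+e_j)-\tilde f(x-e_j))$ differs from $\partial_jf(x)$ by at most $7/6$.

In (i), $g_j=C_j(0)$, and $H_{jj}$ has error $\mathcal O(1)$. The unknown $H_{ij}$ occurs in just two residuals, and minimizing them gives $H_{ij}=(C_j(Re_i)-C_j(0))/R$. Now apply (6) with $\xi=7/(3R)$.

In (ii), for each ordered pair $(i,j)$, decompose the four residuals according to their parity in the two signs. This decomposition is orthogonal. It splits the problem into separate problems for $g$, for the off-diagonal part of $H$, and for $m_0$ together with the diagonal of $H$.

The second problem gives $H_{ij}=\frac12(G_{ij}+G_{ji})$, with $G_{ij}=(C_j(Re_i)-C_j(-Re_i))/(2R)$. The estimate leading to (6) bounds the off-diagonal error by $\mathcal O(n^{3/4})$.

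For the third problem, subtract the quadratic Taylor polynomial of $f$ from the data and the model. The remaining data are $\mathcal O(R^3)$. In the variables $m_0$ and $z_i=H_{ii}/2+m_0/(R^2+1)$, the origin determines $m_0=\mathcal O(1)$. The vector $z$ minimizes $\sum_{i\ne j}(R^2z_i+z_j-b_{ij})^2$, where $b_{ij}=\mathcal O(R^3)$. The normal equations are

$$
(n-1)(R^4+1)z_i+2R^2\sum_{j\ne i}z_j=\sum_{j\ne i}(R^2b_{ij}+b_{ji}).
$$

At an index maximizing $|z_i|$, they give $(R^2-1)^2\|z\|_\infty\le(R^2+1)\max|b_{ij}|$. So the diagonal error is $\mathcal O(R)$. ∎

Nested differences give a bound in every degree.

**Theorem 3.3.** *For every $d\ge1$, there is a set $Y$ of $\mathcal O(n^d)$ points with $\mathcal E_d(Y)=\mathcal O(n^{\alpha_d})$.*

**Proof:** Take $h=n^{\alpha_d}$, so that $R_1=1$. For every $x$, we construct estimates $T_j(x)$ of $D^jf(x)$ with error $\mathcal O(R_{j+1}^{d+1-j})$, starting from $T_0=\tilde f$.

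Given $T_{j-1}$, put $l=d+1-j$. The $l$-th derivative of $t\mapsto D^{j-1}f(x+te_i)$ is 1-Lipschitz. Apply to $T_{j-1}(x+te_i)$ the differentiation formula at $t=0$ with nodes $0,R_j,\dots,lR_j$ that is exact in degree $l$. Its truncation error is $\mathcal O(R_j^l)$, and the inherited error is $\mathcal O(R_j^{l+1}/R_j)$.

Assembling the $n$ directions gives $T_j(x)$, with error $\mathcal O(\sqrt nR_j^l)=\mathcal O(R_{j+1}^l)$ by (4). The estimate $T_d(0)$ has error $\mathcal O(h)$ and uses at most $(dn+1)^d$ points. ∎

**Remark 3.1.** *The estimates $T_0(0),\dots,T_d(0)$ are linear and exact for polynomials of degree at most $d$. They define a projection of the data onto these polynomials. Such a projection is orthogonal for a suitable inner product on $\mathbb R^Y$, so it is a generalized least squares fit.*

## 4. Regression vs. interpolation

We come to the main result, part (i) below. Part (ii) follows from the same construction and identifies the accuracy against which part (i) should be compared.

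**Theorem 4.1.** *Fix $d\ge1$, and let $n$ be sufficiently large.*

*(i) For fixed $\gamma\in(0,1)$, every set $Y$ of at most $(2-\gamma)q_1$ points satisfies*

$$
\mathcal E_d(Y)\ge\frac{c\,n^{\beta_d}}{(\log n)^{C}}.
$$

*(ii) For fixed $a>0$, every set $Y$ of at most $n^a$ points satisfies $\mathcal E_d(Y)\ge c\,n^{\alpha_d}/(\log n)^{C}$.*

No assumption is made on the diameter, separation or poisedness of $Y$. Adding a point cannot increase the error, so we assume that $0\in Y$. In both cases, $N=|Y|$ is bounded by a fixed power of $n$.

**4.1. Smooth approximation of the nearest sample point.** On the linear span of $Y$, define

$$
|w|_Y=\inf\Big\{\sum_i|c_i|\,\|y_i-y_i'\|:\ w=\sum_ic_i(y_i-y_i'),\ \ y_i,y_i'\in Y\Big\}.
$$

This norm dominates the Euclidean norm, and the two agree on differences of sample points.

For a smooth map $G$ with values in a normed space, we write $G=\widetilde{\mathcal O}_s(b)$ on a set if

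$$
\|D^jG(x)\|\lesssim b\,s^{-j},\qquad j=0,\dots,d+1,
$$

at each point of that set. Such a bound remains true when $s$ is decreased. By the Leibniz rule, these bounds multiply under multilinear maps, with the norm of the map as an additional factor.

Put $\kappa=2+\log N$ and $\Omega_s=\{x:\operatorname{dist}(x,Y)\le3\kappa s\}$. The next lemma provides a smooth partition of unity of the kind used by Lee and Naor [12] for Lipschitz extension.

**Lemma 4.1.** *For each $s>0$, there are smooth maps $\chi_s:\mathbb R^n\to[0,1]$ and $\pi_s:\mathbb R^n\to\operatorname{conv}Y$ with the following properties.*

*(i) $\chi_s=1$ near $Y$, $\chi_s=0$ outside $\Omega_s$, and $\chi_s=\widetilde{\mathcal O}_s(1)$ on $\mathbb R^n$.*

*(ii) If $\bar y\in Y$ is nearest to $\bar x\in\Omega_s$, then $\pi_s-\bar y=\widetilde{\mathcal O}_s(s)$ at $\bar x$, in the norm $|\cdot|_Y$.*

**Proof:** Define

$$
b_y(x)=\big(1+\|x-y\|^2/s^2\big)^{1/2},\qquad
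\omega=-\log\sum_{y\in Y}e^{-b_y},\qquad w_y=e^{\omega-b_y}.
$$

For $j\ge1$, we have $\|D^jb_y\|\le Cs^{-j}$. Hence $\|D^je^{-b_y}\|\le Cs^{-j}e^{-b_y}$, and the same inequality holds for the sum over $y$. It follows that $\|D^j\omega\|\le Cs^{-j}$ and $\|D^jw_y\|\le Cs^{-j}w_y$. Also,

$$
\operatorname{dist}(x,Y)/s-\log N\le\omega(x)\le\operatorname{dist}(x,Y)/s+1.
$$

Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$. Then $\chi_s=\chi(\omega/\kappa)$ satisfies (i).

The weights $w_y$ sum to one. Put $\pi_s=\sum_yw_yy$. At $\bar x$,

$$
\sum_yw_yb_y=\omega-\sum_yw_y\log w_y\le\omega+\log N\le4\kappa.
$$

Thus $\sum_yw_y\|y-\bar y\|\le7\kappa s$. Differentiating $\pi_s-\bar y=\sum_yw_y(y-\bar y)$, with $\bar y$ held fixed, gives (ii). ∎

Consequently, for $s\le s'$ we have on $\Omega_s$

$$
x-\pi_s=\widetilde{\mathcal O}_s(s)\ \text{ in }\|\cdot\|,\qquad
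\pi_s-\pi_{s'}=\widetilde{\mathcal O}_s(s')\ \text{ in }|\cdot|_Y. \tag{7}
$$

**4.2. Flat tensors and their localization.** Fix $h>0$. We call a symmetric $d$-linear form $H$ *flat* if, for $j=0,\dots,d$,

$$
|H[w_1,\dots,w_j,v_{j+1},\dots,v_d]|\lesssim h\,n^{-j/2}\prod_{i\le j}|w_i|_Y\prod_{i>j}\|v_i\|. \tag{8}
$$

Each argument that is a difference of sample points thus gains a factor $n^{-1/2}$.

Let $\mathcal H$ be the space of symmetric tensors whose entries with a repeated index vanish. Its dimension is $q=\binom nd$. Every large subspace of $\mathcal H$ contains a flat tensor of norm comparable to $h$ or larger.

**Lemma 4.2.** *Let $\mathcal X\subset\mathcal H$ have dimension at least $cn^d$, and let $\Pi$ be the orthogonal projector onto $\mathcal X$. Given tensors $\phi_y$, $y\in Y$, there is a flat $H\in\mathcal X$ such that*

$$
\|H\|\ge ch/2,\qquad|\langle H,\phi_y\rangle|\lesssim h\,n^{-d/2}\|\Pi\phi_y\|_F\quad(y\in Y).
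$$

**Proof:** Let $g$ be a uniform random sign vector. Put $\xi=\Pi g^{\otimes d}$ and $H=hn^{-d/2}\xi$.

For any tensor $A$, the variable $\langle\xi,A\rangle=\langle g^{\otimes d},\Pi A\rangle$ is a multilinear polynomial of degree $d$ in $g$, with second moment $d!\,\|\Pi A\|_F^2$. Apply (F2) with $p=C\log n$, followed by Markov's inequality and a union bound. For any prescribed family of polynomially many tensors, with probability at least $1-1/n$, every member satisfies

$$
|\langle\xi,A\rangle|\lesssim\|\Pi A\|_F.
$$

Include in the family the tensors $\phi_y$, and all products $a_1\otimes\dots\otimes a_d$ in which each factor is a coordinate vector or a difference of two sample points. Expanding each $w_i$ in differences and each $v_i$ in coordinates gives (8), because $\|v_i\|_1\le\sqrt n\|v_i\|$.

Next, $\mathbb E\|\xi\|_F^2=d!\dim\mathcal X\ge cn^d$, while always $\|\xi\|_F^2\le n^d$. So $\|\xi\|_F^2\ge cn^d/2$ with probability at least $c/2$. For large $n$, both events occur for some $g$. For this $g$,

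$$
n^{d/2}\|H\|\ge H[g,\dots,g]=hn^{-d/2}\|\xi\|_F^2\ge chn^{d/2}/2. \qquad∎
$$

We next modify the polynomial $H[x,\dots,x]/d!$, one scale at a time, to make it small near $Y$. The modification uses multivariate Abel–Goncharov interpolation [4].

**Lemma 4.3.** *Let $1\le k\le d$, and put $\rho=R_k$ and $V=\rho^k\prod_{j=k+1}^dR_j$. There is a smooth tensor-valued map $\Phi$, depending only on $Y$, $h$ and $k$, such that $\Phi=\widetilde{\mathcal O}_\rho(V)$ on $\Omega_\rho$ in the Frobenius norm. For every flat $H$, there is a smooth function $F$ with*

$$
\|D^{d+1}F\|\lesssim1\ \text{ on }\mathbb R^n,\qquad
F=\langle H,\Phi\rangle\ \text{ near }Y,\qquad
\|D^dF(0)-H\|\lesssim hn^{-1/2}.
$$

**Proof:** Given nodes $x_1,\dots,x_d\in\mathbb R^n$, let $p$ be the polynomial with

$$
D^dp=H,\qquad D^{j-1}p(x_j)=0\quad(j=1,\dots,d).
$$

These conditions determine its homogeneous parts successively, in decreasing order of degree. For $0\le l\le d$ and any point $t_{l+1}$, repeated integration along segments gives

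$$
D^lp(t_{l+1})=\int_{[0,1]^{d-l}}H[\,\cdot\,,\,t_{l+1}-x_{l+1},\dots,t_d-x_d]\,d\theta, \tag{9}
$$

where $t_{j+1}=x_j+\theta_j(t_j-x_j)$ and the dot stands for $l$ free arguments.

For $\rho\le s\le h$, let $P_s(x)$ be the value $p(x)$ obtained with the nodes $x_j=\pi_{\max\{s,R_j\}}(x)$.

*The smallest scale.* Taking $l=0$ and $t_1=x$ in (9) gives $P_\rho=\langle H,\Phi\rangle$, where

$$
\Phi(x)=\int_{[0,1]^d}(t_1-x_1)\otimes\dots\otimes(t_d-x_d)\,d\theta .
$$

Each $t_j$ is a convex combination of $x,x_1,\dots,x_{j-1}$, with coefficients independent of $x$. By (7), $t_j-x_j=\widetilde{\mathcal O}_\rho(\max\{\rho,R_j\})$ on $\Omega_\rho$. This proves the bound on $\Phi$.

*Two neighboring scales.* Suppose that $k\le l\le d$ and $R_l\le s<s'\le\min\{2s,R_{l+1}\}$. In passing from $s$ to $s'$, the first $l$ nodes all move from $\pi_s$ to $\pi_{s'}$, and the other nodes stay fixed.

For fixed $x$, the new polynomial is therefore $p$ minus its Taylor polynomial of degree $l-1$ at $\pi_{s'}$. The corresponding Taylor polynomial at $\pi_s$ is zero. Differentiating the Taylor polynomial with respect to its center $z_\vartheta=\pi_s+\vartheta(\pi_{s'}-\pi_s)$ gives

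$$
P_s-P_{s'}=\frac1{(l-1)!}\int_0^1D^lp(z_\vartheta)\big[(x-z_\vartheta)^{l-1},\ \pi_{s'}-\pi_s\big]\,d\vartheta .
$$

Insert (9), with $t_{l+1}=z_\vartheta$. For $j>l$, the point $t_j$ is now a convex combination of points $\pi_r(x)$ with $s\le r\le R_j$.

By (7), the arguments of $H$ have the following sizes on $\Omega_s$. The $l-1$ arguments $x-z_\vartheta$ are $\widetilde{\mathcal O}_s(s)$ in the Euclidean norm. In the norm $|\cdot|_Y$, the argument $\pi_{s'}-\pi_s$ is $\widetilde{\mathcal O}_s(s)$, and $t_j-x_j$ is $\widetilde{\mathcal O}_s(R_j)$ for $j>l$. Hence (8) and (4) give

$$
P_s-P_{s'}=\widetilde{\mathcal O}_s\Big(h\,n^{-(d+1-l)/2}s^l\prod_{j=l+1}^dR_j\Big)
=\widetilde{\mathcal O}_s\big(R_l^{d+1-l}s^l\big).
$$

Since $s\ge R_l$, the function $\chi_s(P_s-P_{s'})$ satisfies, on all of $\mathbb R^n$,

$$
\|D^{d+1}[\chi_s(P_s-P_{s'})]\|\lesssim1,\qquad
\|D^{d}[\chi_s(P_s-P_{s'})]\|\lesssim R_l\le hn^{-1/2}. \tag{10}
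$$

*The largest scale.* At $s=h$ all nodes coincide, so $P_h=H[(x-\pi_h)^d]/d!$. This is $\widetilde{\mathcal O}_h(h^{d+1})$ on $\Omega_h$, and therefore $\|D^{d+1}(\chi_hP_h)\|\lesssim1$.

At the origin, Lemma 4.1(ii) gives $\pi_h=\widetilde{\mathcal O}_h(h)$ in $|\cdot|_Y$. Every term in the expansion of $P_h-H[x^d]/d!$ has at least one argument $\pi_h$. By (8), $\|D^dP_h(0)-H\|\lesssim hn^{-1/2}$.

*Summation.* Choose $\rho=s_0<\dots<s_J=h$, including all of $R_k,\dots,R_d$, with $s_{i+1}\le2s_i$ and $J=\mathcal O(\log n)$. Put

$$
F=\chi_hP_h+\sum_{i=0}^{J-1}\chi_{s_i}(P_{s_i}-P_{s_{i+1}}).
$$

Near $Y$ all the cutoffs equal one, so the sum telescopes to $P_\rho$. The derivative bounds follow from (10) and the estimates at the largest scale. ∎

**4.3. Proof of Theorem 4.1.** In the notation of Lemma 4.3, put $\tau_0=hn^{-d/2}$. The second identity in (4) gives

$$
\tau_0V=\rho^{d+1}n^{-(k-1)/2}. \tag{11}
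$$

For part (i), take $k=\lfloor d/2\rfloor+1$ and $h=n^{\beta_d}$. Then $\rho=n^{(k-1)/(d+1)}$, and (11) becomes

$$
\tau_0^2V^2=\rho^{d+1}. \tag{12}
$$

Let $\Psi(x)$ be the orthogonal projection of $\Phi(x)$ onto $\mathcal H$. Since $q_1/q\to1$, we have $N\le2(1-\gamma/4)q$ for large $n$, even after adding the origin.

Apply Lemma 1.1 in $\mathcal H$ to the vectors $\phi_y=\Psi(y)$, with parameter $\gamma/4$ and with $\sigma=1/\tau_0$. It gives a subspace $\mathcal X$ of dimension at least $cn^d$. By Lemma 4.2, this subspace contains a flat $H$ with $\|H\|\ge ch$ that satisfies the hypothesis of Lemma 1.1 for some $\tau\lesssim\tau_0$. There is thus an operator $B$ on $\mathcal H$ with

$$
\|B\|\lesssim\tau_0^2,\qquad
|\langle H,\Psi(y)\rangle-\langle\Psi(y),B\Psi(y)\rangle|\lesssim1\quad(y\in Y). \tag{13}
$$

Take $F$ from Lemma 4.3, and define

$$
f=F-\chi_\rho\,\langle\Psi,B\Psi\rangle .
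$$

Since $H\in\mathcal H$, we have $F=\langle H,\Psi\rangle$ on $Y$. So (13) gives $|f|\lesssim1$ on $Y$.

By (12) and (13), the subtracted term is $\widetilde{\mathcal O}_\rho(\rho^{d+1})$ on $\mathbb R^n$. Its derivative of order $d+1$ is therefore $\lesssim1$, and its derivative of order $d$ is $\lesssim\rho\le hn^{-1/2}$. Altogether,

$$
\|D^{d+1}f\|\lesssim1,\qquad \max_Y|f|\lesssim1,\qquad\|D^df(0)-H\|\lesssim hn^{-1/2}.
$$

For large $n$, it follows that $\|D^df(0)\|\ge ch/2$. Dividing $f$ by $C(\log n)^C$ and applying Lemma 2.1 proves (i).

For part (ii), take $k=1$ and $h=n^{\alpha_d}$. Then $\rho=1$, and $\tau_0V=1$ by (11). Apply Lemma 4.2 with $\mathcal X=\mathcal H$ and $\phi_y=\Phi(y)$. The function $F$ of Lemma 4.3 now satisfies $|F|\lesssim\tau_0V=1$ on $Y$ without any correction, and we conclude in the same way. ∎

**4.4. Consequences.** Combining Theorem 4.1 with Section 3 and (3) gives the following comparison.

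**Corollary 4.1.** *Fix $\gamma\in(0,1)$ and $a>2$, and let $n$ be sufficiently large. Then*

$$
\begin{aligned}
n^{5/6}&\lesssim\mathcal E_2(N)\le Cn^{5/6}&&\text{if }\ \tbinom{n+2}2\le N\le(2-\gamma)\tbinom{n+2}2,\\
n^{3/4}&\lesssim\mathcal E_2(N)\le Cn^{3/4}&&\text{if }\ n^2+n+1\le N\le n^a,\\
n&\lesssim\mathcal E_3(N)\le Cn&&\text{if }\ \tbinom{n+3}3\le N\le(2-\gamma)\tbinom{n+3}3.
\end{aligned}
$$

*For every fixed $d\ge2$, there is a set $Y^*$ of $\mathcal O(n^d)$ points such that $n^{1/12}\mathcal E_d(Y^*)\lesssim\mathcal E_d(Y)$ for all sets $Y$ of at most $(2-\gamma)q_1$ points.*

This applies directly to the comparison proposed in [6]. On the set of Theorem 3.2(ii), ordinary least squares has worst-case Hessian error $\mathcal O(n^{3/4})$. Interpolation on any subset chosen from the geometry of the points, including the best conditioned subset, is worse by at least $n^{1/12}$, up to logarithms.

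There is no such gap for linear models. Forward differences interpolate on $n+1$ points with error $\mathcal O(\sqrt n)$, and $\alpha_1=1/2$.

We finish by restoring the units. Recall that a model is fully quadratic on $B(\Delta)$ if its errors there in value, gradient and Hessian are bounded by constants times $L\Delta^3$, $L\Delta^2$ and $L\Delta$, respectively [7].

**Corollary 4.2.** *Let $\nabla^2f$ be $L$-Lipschitz, let the errors in the function values be at most $\epsilon$, and let $n$ be sufficiently large.*

*(i) If $\epsilon\le L\Delta^3n^{-5/2}$, interpolation on a suitable subset of $B(\Delta)$ gives a fully quadratic model with absolute constants.*

*(ii) Fix $\gamma\in(0,1)$. If a deterministic procedure using at most $(2-\gamma)q_1$ evaluations guarantees a Hessian error of at most $KL\Delta$ at $0$, for all such functions and errors, then $\epsilon\lesssim K^3L\Delta^3n^{-5/2}$.*

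*(iii) If $\epsilon\le L\Delta^3n^{-9/4}$, regression on $n^2+n+1$ suitable points of $B(\Delta)$ gives a fully quadratic model with absolute constants.*

**Proof:** For (i), scale the set of Theorem 3.1 by $\delta=\Delta n^{-5/6}$. For (iii), scale the set of Theorem 3.2(i) by $\delta=\Delta n^{-3/4}$. In both cases $\epsilon\le L\delta^3$, and the scaled set lies in $B(\Delta)$. The errors at $0$ are $\mathcal O(L\Delta^3)$, $\mathcal O(L\Delta^2)$ and $\mathcal O(L\Delta)$, and Taylor's theorem extends these bounds to the ball.

For (ii), Theorem 4.1(i) and the observation after Lemma 2.1 give $L(\epsilon/L)^{1/3}n^{5/6}\lesssim KL\Delta$. ∎

Thus doubling the number of points raises the admissible noise level by a factor $n^{1/4}$, up to logarithms, while any fixed smaller factor of oversampling gains at most logarithms.

**Remark 4.1.** *We have not determined $\mathcal E_2(N)$ in the transition range $N=(1-o(1))n^2$ below $n^2+n+1$. For $d\ge4$, we do not claim that $\beta_d$ is the exact exponent for interpolation. For $d\ge3$, we have not determined the smallest oversampling factor that attains $\alpha_d$.*

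## References

[1] A. S. Berahas, L. Cao, and K. Scheinberg, *Stochastic and noisy oracles in smooth continuous optimization*, arXiv:2610.41086, 2026.

[2] S. C. Billups, J. Larson, and P. Graf, *Derivative-free optimization of expensive functions with computational error using weighted regression*, SIAM J. Optim., 23 (2013), pp. 27–53.

[3] L. Cao, A. S. Berahas, and K. Scheinberg, *First- and second-order high probability complexity bounds for trust-region methods with noisy oracles*, arXiv:2205.03667.

[4] A. S. Cavaretta, C. A. Micchelli, and A. Sharma, *Multivariate interpolation and the Radon transform*, Math. Z., 174 (1980), pp. 263–279.

[5] A. Chaudhry and K. Scheinberg, *On complexity of model-based derivative-free methods*, arXiv:2510.14935, 2025.

[6] A. R. Conn, K. Scheinberg, and L. N. Vicente, *Geometry of sample sets in derivative free optimization. Part II: polynomial regression and underdetermined interpolation*, Preprint 05–15, Departamento de Matemática, Universidade de Coimbra, 2005. Revised version in IMA J. Numer. Anal., 28 (2008), pp. 721–748.

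[7] A. R. Conn, K. Scheinberg, and L. N. Vicente, *Introduction to Derivative-Free Optimization*, SIAM, Philadelphia, 2009.

[8] J. Forster, *A linear lower bound on the unbounded error probabilistic communication complexity*, J. Comput. System Sci., 65 (2002), pp. 612–625.

[9] W. Hare, G. Jarry-Bolduc, and C. Planiden, *A matrix algebra approach to approximate Hessians*, arXiv:2304.03222, 2023.

[10] O. D. Kellogg, *On bounded polynomials in several variables*, Math. Z., 27 (1928), pp. 55–64.

[11] D. Krieg, K. Pozharska, M. Ullrich, and T. Ullrich, *Sampling projections in the uniform norm*, arXiv:2401.02220, 2024.

[12] J. R. Lee and A. Naor, *Extending Lipschitz functions via random metric partitions*, Invent. Math., 160 (2005), pp. 59–95.

[13] T. Loginov, D. Dvinskikh, N. Tupitsa, O. Osmanov, Y. Dorn, and A. Gasnikov, *Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions*, arXiv:2610.05517, 2026.

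[14] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[15] D. A. Spielman and N. Srivastava, *An elementary proof of the restricted invertibility theorem*, Israel J. Math., 190 (2012), pp. 83–91.
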